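# On the exact exponential complexity of testing boundedness of the OLS-set for interval data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Interval data; Possibilistic regression; Regular interval matrix; P-matrix; Strong Exponential Time Hypothesis

**Abstract.** The OLS-set of a regression model with interval data consists of all least squares estimates compatible with the data. Černý, Antoch and Hladík proved that testing its boundedness is co-NP-hard. With $n$ observations, $p$ parameters and $m$ interval entries in the design matrix, the test can be performed in time $2^{\min\{n,p,m\}}$, up to a polynomial factor. We prove that, under the Strong Exponential Time Hypothesis (SETH), the base 2 cannot be lowered, even if the minimum is replaced by the maximum. The lower bound holds for square design matrices with polynomially bounded integer data in which only the diagonal is uncertain. It rests on an unconditional reduction which turns a CNF formula with $N$ variables, bounded clause length and bounded occurrence into a model of order at most $(1+\varepsilon)N+O(1)$. Under SETH we also derive a lower bound for enclosing bounded OLS-sets, and the optimality of the base 2 for recognition of P-matrices.

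## 1. Introduction

Let

$$y=X\beta+u$$

be a linear regression model with an $n\times p$ design matrix $X$, regression parameters $\beta$ and disturbances $u$. We are interested in ordinary least squares (OLS) estimation when the entries of $X$ and $y$ are only known to lie in given intervals.

### 1.1. Interval data and the OLS-set

An interval matrix is a set $\boldsymbol X=[X^c-X^\Delta,X^c+X^\Delta]$ with center $X^c$ and radius $X^\Delta\geqslant0$. Inequalities and absolute values are taken entrywise. Entries of radius zero are *crisp*, and $m$ denotes the number of the remaining entries of $\boldsymbol X$. Following [2], we put

$$OLS(\boldsymbol X,\boldsymbol y)=\{\beta\in\mathbb R^p:\ X^{\mathrm T}X\beta=X^{\mathrm T}y\text{ for some }X\in\boldsymbol X,\ y\in\boldsymbol y\}.$$

**Definition 1.** An interval matrix is *diagonally censored* if it is square and has the form $[X^c-\delta I,X^c+\delta I]$ with $\delta\geqslant 0$.

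If $\delta>0$, such a matrix has $n=p=m$: each observation and each regressor contains exactly one uncertain number.

The all-one vector is denoted by $e$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$, and $T_z=\operatorname{diag}(z)$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm. For matrices, $\|\cdot\|_\infty$ is the maximum absolute row sum. Inputs of algorithms are rational.

### 1.2. Motivation and known results

The main theorem of Černý, Antoch and Hladík [2, Theorem 4] states that deciding boundedness of $OLS(\boldsymbol X,\boldsymbol y)$ is co-NP-hard. Their proof identifies boundedness with full column rank of $\boldsymbol X$. Testing that property is co-NP-complete [5], and its hardness goes back to Poljak and Rohn [10]. Coxson [3] proved co-NP-completeness of the closely related P-matrix problem. Hardness of approximating the distance to singularity was shown in [4].

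These results do not say how much can be saved over exhaustive search. The reduction of [10] starts from Max-Cut and spends at least one column per vertex. Since Max-Cut on $N$ vertices is solvable in time $O(1.74^N)$ [16], this route cannot show that $2^p$ steps are needed.

If only $p$ is counted, satisfiability can be encoded directly, with one observation for every clause (see the Remark in Section 2.1). The resulting $n$ and $m$ are much larger than $p$. Our task is to encode the clauses with almost no additional observations or interval entries. We know of no earlier SETH-based bound with base 2 in terms of $n$ or $m$, for square interval matrices, or for P-matrices.

### 1.3. Structure and contribution

Section 2 states the main result, Theorem 5. Its proof has three steps.

* Section 3 shows that a small perturbation of an orthogonal matrix can impose a quadratic inequality at no cost in dimension.
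* Section 4 uses this to test whether a certain rational function of a sign vector is close to zero.
* Section 5 stores a whole formula in one digit of that function.

Section 6 gives consequences for enclosures and P-matrices.

Two of our tools are borrowed. The Cayley transform and skew-symmetric matrices with entries $0,\pm1$ occur in Rump's work on the sign-real spectral radius and P-matrices [12,13]. Packing several integers into the digits of one number is the classical device of knapsack reductions [8].

## 2. The boundedness problem

We first record the known criterion and the upper bound it gives.

**Lemma 2** (see [2,5,9]). *The following statements are equivalent:*

(i) *$OLS(\boldsymbol X,\boldsymbol y)$ is unbounded;*

(ii) *some $X\in\boldsymbol X$ has rank less than $p$;*

(iii) *the system $|X^c\beta|\leqslant X^\Delta|\beta|$ has a nonzero solution.*

*They can be tested in time $2^{\min\{n,p,m\}}$ times a polynomial in the input size.*

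**Proof.** The equivalence of (i) and (ii) is shown in the proof of [2, Theorem 4]. That of (ii) and (iii) is the Oettli–Prager theorem [9]. If $n<p$, then (ii) holds. Otherwise $X^\Delta$ has at most $\min\{n,p,m\}$ nonzero columns. After the signs of the corresponding $\beta_j$ are fixed, (iii) is decided by linear programming. □

**Complexity hypotheses.** SETH [6] asserts that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. Its nondeterministic version NSETH [1] asserts the same about nondeterministic algorithms accepting the unsatisfiable formulas.

**Definition 3.** A *$(k,\ell)$-formula* is a CNF formula in which each clause has between 1 and $k$ literals, on distinct variables, and each variable occurs in at most $\ell$ clauses.

We use the Sparsification Lemma [7]. For all $k$ and $\alpha>0$ there is a $C$ such that a $k$-CNF formula with $N$ variables can be rewritten, in time $2^{\alpha N}N^{O(1)}$, as a disjunction of at most $2^{\alpha N}$ $k$-CNF formulas on the same variables, each with at most $CN$ clauses. The following consequence is standard.

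**Lemma 4.** *Let $0<\varepsilon<1$. Under SETH there are $k,\ell$ such that satisfiability of $(k,\ell)$-formulas cannot be decided in time $O(2^{(1-\varepsilon)N})$. Under NSETH the same holds for nondeterministic acceptance of the unsatisfiable ones.*

**Proof.** Take $k$ from the hypothesis for $\varepsilon/4$, and sparsify with $\alpha=\varepsilon/4$. In each resulting formula, at most $\varepsilon N/4$ variables occur in more than $\ell=\lceil4kC/\varepsilon\rceil$ clauses. Substitute all possible values for them and discard formulas containing an empty clause.

At most $2^{\varepsilon N/2}$ $(k,\ell)$-formulas remain, and the input is unsatisfiable exactly when all of them are. An algorithm of the excluded kind would therefore handle $k$-CNF formulas in time $2^{(1-\varepsilon/2)N}N^{O(1)}$, contrary to the choice of $k$. □

### 2.1. The main result

**Theorem 5.** *Let $0<\varepsilon<1$.*

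(a) *For all $k,\ell$ there are a constant $c$ and a polynomial-time algorithm which, given a $(k,\ell)$-formula $\varphi$ with $N\geqslant1$ variables, constructs a diagonally censored matrix $\boldsymbol X=[X^c-\delta I,X^c+\delta I]$ of order*

$$p\leqslant(1+\varepsilon)N+c.$$

*The entries of $X^c$ and the number $\delta>0$ are integers of absolute value at most $p^c$. If $\varphi$ is satisfiable, then $\boldsymbol X$ contains a singular matrix. Otherwise every $X\in\boldsymbol X$ is nonsingular and $\|X^{-1}\|_\infty\leqslant1$. In particular, for any $\boldsymbol y$, the set $OLS(\boldsymbol X,\boldsymbol y)$ is bounded if and only if $\varphi$ is unsatisfiable.*

(b) *Under SETH there is a $c$ such that boundedness of the OLS-set cannot be decided in time $O(2^{(1-\varepsilon)p})$, even for crisp $y$, diagonally censored $\boldsymbol X$ and integer data of absolute value at most $p^c$.*

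(c) *Under NSETH, statement (b) also holds for nondeterministic algorithms accepting the models with a bounded OLS-set.*

Satisfiability of $(3,4)$-formulas is NP-complete [14], so part (a) contains [2, Theorem 4]. Since $n=p=m$ in part (b), the base in Lemma 2 is optimal under SETH for all three parameters at once. The proof is completed in Section 5.

**Remark to Theorem 5.** The direct encoding mentioned in Section 1.2 is as follows. The inequalities $|\beta_i|\leqslant|\beta_0|$ and $|\beta_0|\leqslant|\beta_i|$ force $\beta_i=\pm\beta_0$. A clause with $j$ literals of signs $\sigma_i$ is expressed by $|\sum_i\sigma_i\beta_i-\beta_0|\leqslant(j-1)|\beta_0|$. This is a system of the form (iii) with $p=N+1$, but it needs $2N$ observations plus one for each clause.

## 3. Perturbations of orthogonal matrices

If $O$ is orthogonal, then $|O\beta|\leqslant|\beta|$ forces equality in every coordinate. Hence $O\beta=D\beta$ for a sign matrix $D$. The next lemma shows how a perturbation of $O$ selects among these solutions.

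**Lemma 6.** *Let $O$ be orthogonal, $\|W\|\leqslant1$, $0<\eta\leqslant1/6$ and $A=O(I+\eta W)$. The matrix $W$ need not be symmetric.*

(a) *If $[A-I,A+I]$ contains a singular matrix, then there are a unit vector $\beta$ and a sign matrix $D$ with*

$$\beta^{\mathrm T}W\beta\leqslant0,\qquad\|(O-D)\beta\|\leqslant3\sqrt\eta.$$

(b) *Let $\kappa,\sigma\in(0,1]$ and $\eta\leqslant\kappa\sigma/6$. Suppose that a unit vector $\beta$ and a sign matrix $D$ satisfy*

$$O\beta=D\beta,\qquad\beta^{\mathrm T}W\beta\leqslant-\kappa,\qquad\|(O-D)\xi\|\geqslant\sigma\|\xi\|\ \text{ for all }\xi\perp\beta.$$

*Then $[A-I,A+I]$ contains a singular matrix.*

**Proof.** (a) There is a unit vector $\beta$ with $|A\beta|\leqslant|\beta|$. From

$$1\geqslant\|A\beta\|^2=1+2\eta\beta^{\mathrm T}W\beta+\eta^2\|W\beta\|^2$$

we get $\beta^{\mathrm T}W\beta\leqslant0$ and $\|A\beta\|^2\geqslant1-2\eta$. Choose $D$ so that $(D\beta)_i(A\beta)_i\geqslant0$ for all $i$. Then

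$$\|(A-D)\beta\|^2=\sum_i\big(|\beta_i|-|(A\beta)_i|\big)^2\leqslant\sum_i\big(\beta_i^2-(A\beta)_i^2\big)\leqslant2\eta.$$

Thus $\|(O-D)\beta\|\leqslant\sqrt{2\eta}+\eta\leqslant3\sqrt\eta$.

(b) The orthogonal matrix $DO$ fixes $\beta$ and preserves $\beta^\perp$. For $\lambda\in[1-2\eta,1]$, write $DA-\lambda I$ in block form with respect to $\mathbb R\beta\oplus\beta^\perp$.

The upper left entry is $1+\eta\beta^{\mathrm T}W\beta-\lambda$, and both off-diagonal blocks have norm at most $\eta$. The lower right block differs from the restriction of $DO-I$ by at most $3\eta$ in norm. Its least singular value is therefore at least $\sigma-3\eta\geqslant\sigma/2$.

Its Schur complement is a continuous real function $s(\lambda)$ with

$$\big|s(\lambda)-(1+\eta\beta^{\mathrm T}W\beta-\lambda)\big|\leqslant2\eta^2/\sigma\leqslant\eta\kappa/3.$$

Hence $s(1-2\eta)>0>s(1)$, and $s(\lambda)=0$ for some $\lambda\in(0,1)$. The matrix $A-\lambda D\in[A-I,A+I]$ is singular. □

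## 4. From sign systems to interval matrices

**Definition 7.** A *sign system* of order $p$ consists of

* a partition of $\{1,\dots,p\}$ into *blocks* of at least two consecutive indices,
* a rational skew-symmetric matrix $Q$ with $\|Q\|_\infty\leqslant1/(100p^2)$,
* a rational vector $v$ with $\|v\|_1\leqslant1$.

The first and the last index of a block are its *ends*. A vector $z\in\{\pm1\}^p$ is *admissible* if $z_i=1$ at all ends. Let $K_{ij}=\operatorname{sgn}(j-i)$ if $i,j$ lie in the same block, and $K_{ij}=0$ otherwise. For admissible $z$ put

$$x(z)=(I-T_zKT_zQ)^{-1}z,\qquad g(z)=v^{\mathrm T}x(z).\tag{1}$$

Since $\|T_zKT_zQ\|_\infty\leqslant1/(100p)$, the inverse exists, and

$$\|(I-T_zKT_zQ)^{-1}\|_\infty\leqslant2,\qquad\|x(z)-z\|_\infty\leqslant\frac1{50p}.\tag{2}$$

### 4.1. An orthogonal matrix associated with a sign system

For $x\in\mathbb R^p$ write $x^\pm=(I\pm Q)x$. By skew-symmetry,

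$$\|x\|\leqslant\|x^+\|=\|x^-\|\leqslant2\|x\|.\tag{3}$$

Let $h(x)$ be the average of $x^+_a$ over the first indices $a$ of all blocks. The map $x\mapsto x^-$ is invertible, so we can define a rational matrix $O$ by requiring, for each block $\{a,\dots,b\}$,

$$(Ox^-)_i=x^+_{i+1}\quad(a\leqslant i<b),\qquad(Ox^-)_b=2h(x)-x^+_a.\tag{4}$$

Reflecting a list of numbers about its average preserves the sum of squares. Therefore $\|Ox^-\|=\|x^+\|=\|x^-\|$, and $O$ is orthogonal.

For admissible $z$, let $D_z$ be the sign matrix whose $i$th diagonal entry is $1$ if $i$ is last in its block, and $z_iz_{i+1}$ otherwise.

**Lemma 8.** *Let $z$ be admissible. Then $h(x(z))=1$ and $(O-D_z)x(z)^-=0$. Moreover, every $x\in\mathbb R^p$ satisfies*

$$\|x-h(x)x(z)\|_\infty\leqslant\|(O-D_z)x^-\|_1.\tag{5}$$

**Proof.** Given $x$, put

$$f=T_zx,\qquad w=T_zQx,\qquad q=f-Kw,\qquad r=(O-D_z)x^-.$$

Then $T_zx^\pm=f\pm w$. In a block $\{a,\dots,b\}$ we have $(Kw)_{i+1}-(Kw)_i=-w_{i+1}-w_i$ for $i<b$, and $(Kw)_a+(Kw)_b=w_b-w_a$. Using $z_a=z_b=1$, we obtain

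$$q_{i+1}-q_i=z_{i+1}x^+_{i+1}-z_ix^-_i=z_{i+1}r_i\qquad(a\leqslant i<b),\tag{6}$$

$$q_a+q_b=x^+_a+x^-_b=2h(x)-r_b.\tag{7}$$

Consequently, for every $i$ in the block,

$$2|q_i-h(x)|\leqslant|q_i-q_a|+|q_i-q_b|+|r_b|\leqslant\|r\|_1.$$

Since $(I-T_zKT_zQ)(x-h(x)x(z))=T_z(q-h(x)e)$, inequality (5) follows from (2).

Now let $x=x(z)$, so that $q=e$. By (6), $r_i=0$ and $|x^+_{i+1}|=|x^-_i|$ whenever $i$ is not last in its block. By (7), $x^+_a+x^-_b=2$ in every block. Hence

$$0=\|x^+\|^2-\|x^-\|^2=\sum_{\text{blocks}}\big((x^+_a)^2-(2-x^+_a)^2\big)=4\sum_{\text{blocks}}(x^+_a-1).$$

Thus $h(x)=1$, and (7) gives $r_b=0$ as well. □

### 4.2. A two-sided test

**Proposition 9.** *Given a sign system of order $p$ and a number $\tau$ such that $1/\tau$ is a positive integer, one can construct in polynomial time a diagonally censored matrix $\boldsymbol X$ of order $p$ with the following properties. Its center and its radius $\delta>0$ are integral and bounded by a fixed polynomial in $p$ and $1/\tau$.*

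(a) *If $|g(z)|\leqslant\tau$ for some admissible $z$, then $\boldsymbol X$ contains a singular matrix.*

(b) *If $|g(z)|>3\tau$ for all admissible $z$, then every $X\in\boldsymbol X$ is nonsingular and $\|X^{-1}\|_\infty\leqslant1$.*

**Proof.** Consider the quadratic form

$$\Phi(x)=100\sum_{i\text{ an end}}(x_i-h(x))^2+\frac{(v^{\mathrm T}x)^2}{4\tau^2}-h(x)^2.$$

If $\|x^-\|=1$, then (3) gives $\|x\|\leqslant1$ and $|h(x)|\leqslant1$, so $|\Phi(x)|\leqslant500p/\tau^2$. Hence the symmetric rational matrix $W_0$ defined by

$$(x^-)^{\mathrm T}W_0x^-=\frac{\tau^2}{1000p}\Phi(x)$$

has norm at most $1/2$. Put

$$\kappa=\frac{\tau^2}{12000p^2},\qquad\sigma=\frac1{2p},\qquad\eta=\frac{\kappa\sigma}6,\qquad A_0=O\big(I+\eta(W_0+\kappa I)\big).$$

Let $A$ be any matrix with $\|A-A_0\|\leqslant\eta\kappa$. Then $A=O(I+\eta W)$ with $\|W-W_0-\kappa I\|\leqslant\kappa$. It follows that $\|W\|\leqslant1$ and

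$$\beta^{\mathrm T}W_0\beta\leqslant\beta^{\mathrm T}W\beta\leqslant\beta^{\mathrm T}W_0\beta+2\kappa\qquad\text{whenever }\|\beta\|=1.\tag{8}$$

*Step 1. If $|g(z)|\leqslant\tau$ for an admissible $z$, then $[A-I,A+I]$ contains a singular matrix.*

By (2) and Lemma 8,

$$\Phi(x(z))\leqslant\frac1{25}+\frac14-1\leqslant-\frac12,\qquad\|x(z)^-\|^2\leqslant2p.$$

Let $\beta=x(z)^-/\|x(z)^-\|$. Then $O\beta=D_z\beta$ and $\beta^{\mathrm T}W_0\beta\leqslant-3\kappa$. By (8), $\beta^{\mathrm T}W\beta\leqslant-\kappa$.

Let $\xi\perp\beta$ and write $\xi=x^-$. By orthogonality, (3) and (5),

$$\|\xi\|\leqslant\|\xi-h(x)x(z)^-\|\leqslant2\|x-h(x)x(z)\|\leqslant2p\|(O-D_z)\xi\|.$$

So Lemma 6(b) applies.

*Step 2. If $[A-I,A+I]$ contains a singular matrix, then $|g(z)|\leqslant3\tau$ for an admissible $z$.*

Take $\beta=x^-$ and $D=\operatorname{diag}(d)$ from Lemma 6(a). By (8), $\Phi(x)\leqslant0$. By (3), $\|x\|_\infty\geqslant1/(2\sqrt p)$. Rescale $x$ so that $\|x\|_\infty=1$ and $h:=h(x)\geqslant0$. The vector $r=(O-D)x^-$ then satisfies

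$$\|r\|_1\leqslant6p\sqrt\eta\leqslant\tau/20.$$

From $\Phi(x)\leqslant0$ we get

$$0.9h\leqslant x_i\leqslant1.1h\ \text{ at all ends},\qquad|v^{\mathrm T}x|\leqslant2\tau h.\tag{9}$$

In each block $\{a,\dots,b\}$ define $z_a=1$ and $z_{i+1}=d_iz_i$ for $a\leqslant i<b$. By (4),

$$|z_{i+1}x_{i+1}-z_ix_i|\leqslant|r_i|+2\|Q\|_\infty.$$

Summation gives $|z_ix_i-x_a|\leqslant0.1$ throughout the block. Since $\|x\|_\infty=1$, we get $1\leqslant1.1h+0.1$, so $h\geqslant0.8$.

Now $z_bx_b\geqslant0.9h-0.1>0$ and $x_b>0$. Hence $z_b=1$, and $z$ is admissible. Furthermore, both $(Ox^-)_b=2h-x^+_a$ and $x^-_b$ are at least $0.9h-\|Q\|_\infty>1/2$. As $|r_b|<1$, this forces $d_b=1$. We have shown that $D=D_z$. By (5) and (9),

$$h|g(z)|\leqslant|v^{\mathrm T}x|+\|v\|_1\|r\|_1\leqslant2\tau h+\tau/20\leqslant3\tau h.$$

*Step 3. Rounding.*

Let $\delta=2p/(\eta\kappa)$, which is an integer. Obtain $X^c$ by rounding the entries of $\delta A_0$ to the nearest integers, and put $\boldsymbol X=[X^c-\delta I,X^c+\delta I]$. The matrix $A=X^c/\delta$ satisfies $\|A-A_0\|\leqslant p/\delta=\eta\kappa/2$. In particular, the entries of $X^c$ have absolute value at most $2\delta$. Step 1 proves (a).

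Under the assumption of (b), Step 2 applies to $A+Z$ for every $Z$ with $\|Z\|\leqslant\eta\kappa/2$. It shows that no member of $[A-I,A+I]$ lies within $\eta\kappa/2$ of a singular matrix. So the least singular value of every $X\in\boldsymbol X$ exceeds $\delta\eta\kappa/2=p$, and $\|X^{-1}\|_\infty\leqslant\sqrt p\,\|X^{-1}\|\leqslant1$. □

## 5. From formulas to sign systems

**Proposition 10.** *Fix positive integers $k,\ell,L$. Given a $(k,\ell)$-formula $\varphi$ with $N\geqslant1$ variables, one can construct in polynomial time a sign system of order*

$$N\leqslant p\leqslant(1+2/L)N+O(\log(N+1))$$

*and a number $\tau$ such that $1/\tau$ is a positive integer bounded by $p^{O(1)}$. If $\varphi$ is satisfiable, then $|g(z)|\leqslant\tau$ for some admissible $z$. Otherwise $|g(z)|>3\tau$ for all admissible $z$. The implied constants depend only on $k,\ell,L$.*

**Proof.** Represent truth values by $\pm1$. Assign to a clause the product of the factors $1-z_i$ for its positive literals and $1+z_i$ for its negative literals. Let $V$ be the sum of these products over all clauses. Then $V(z)=0$ exactly for satisfying assignments. Expand

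$$V(z)=\sum_\mu c_\mu\prod_{i\in\mu}z_i.$$

The coefficients are integers with $\sum_\mu|c_\mu|\leqslant C:=2^k\ell N$. Each nonempty set $\mu$ in the sum consists of variables of one clause.

*Step 1. Blocks.*

Color the variables greedily with at most $k\ell$ colors so that variables sharing a clause have different colors. Cut the color classes into groups of at most $L$ variables, obtaining at most $N/L+k\ell$ groups. Make each group into a block by adding a new first and a new last index. Number the indices block by block, and identify each variable with its index.

This gives $p_0\leqslant(1+2/L)N+2k\ell$ indices. For a variable $i$, let $i^\circ$ be the first index of its block.

*Step 2. Edges and weights.*

For every ordered pair $(i,j)$ of distinct variables sharing a clause, join $i^\circ$ and $j$ by an edge, ignoring repetitions. Contracting the blocks gives a loopless multigraph $G$ of maximum degree at most $2Lk\ell$.

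Say that two edges *conflict* if they lie on walks of at most $k$ edges starting from a common vertex of $G$. Each edge conflicts with a bounded number of others. So we can greedily label the edges by $0,\dots,\chi-1$, with $\chi=\chi(k,\ell,L)$, so that conflicting edges have different labels.

An edge with label $j$ gets the *weight* $(k+1)^\chi+(k+1)^j$. Put $H=(k+1)^{\chi+1}$. Let $t>0$ be a small number, to be fixed in Step 5. For an edge $\{i^\circ,j\}$ of weight $\omega$, set

$$Q_{i^\circ j}=t^\omega,\qquad Q_{ji^\circ}=-t^\omega.$$

All other entries of $Q$ are zero.

*Step 3. Routes.*

A *route* from $i_0$ is a sequence $P=(i_0,j_1,i_1,\dots,j_s,i_s)$, $s\geqslant0$, such that for each $r=1,\dots,s$:

* $j_r$ lies in the block of $i_{r-1}$ and differs from $i_{r-1}$;
* $\{j_r,i_r\}$ is an edge.

Let $\omega(P)$ be the total weight of its $s$ edges. Let $z^P$ be the product of the coordinates of $z$ along the sequence, with multiplicities. The Neumann series for (1) reads

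$$x(z)_i=\sum_{P\text{ from }i}\operatorname{sgn}(P)\,t^{\omega(P)}z^P,\tag{10}$$

where $\operatorname{sgn}(P)=\pm1$ is the sign of $\prod_rK_{i_{r-1}j_r}Q_{j_ri_r}$.

With a nonempty set $\mu=\{i_0<\dots<i_s\}$ from the expansion of $V$ we associate the route

$$P_\mu=(i_0,i_0^\circ,i_1,i_1^\circ,\dots,i_{s-1}^\circ,i_s).$$

For admissible $z$ we have $z^{P_\mu}=\prod_{i\in\mu}z_i$.

We claim that *$P_\mu$ is the only route from $i_0$ of weight $\omega(P_\mu)$.* A route with more than $k$ edges has weight above $H$. A route with at most $k$ edges, such as $P_\mu$, has weight below $H$, and the digits of its weight in base $k+1$ give the multiset of its edge labels. By the choice of labels, a route from $i_0$ of weight $\omega(P_\mu)$ therefore uses exactly the edges of $P_\mu$, each once.

The variables of $\mu$ lie in different blocks. So these edges form a simple path in $G$ starting at the block of $i_0$, and the order and direction in which they are traversed are forced. A route is determined by its start and its sequence of directed edges. This proves the claim.

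*Step 4. The digit containing the formula.*

For $i\leqslant p_0$ set

$$v_i=\sum_{\mu\neq\emptyset,\ \min\mu=i}c_\mu\operatorname{sgn}(P_\mu)\,t^{H-\omega(P_\mu)}.$$

By (10), for admissible $z$,

$$\sum_{i\leqslant p_0}v_ix(z)_i=\sum_{j\geqslant1}\gamma_j(z)t^j\tag{11}$$

with integers $\gamma_j(z)$ independent of $t$. By the claim,

$$\gamma_H(z)=V(z)-c_\emptyset.$$

For a fixed $\mu$, a route contributing to $\gamma_j$ has a prescribed start and at most $j-1$ edges. There are at most $p_0^{2j}$ such routes, so $|\gamma_j(z)|\leqslant Cp_0^{2j}$. The same count justifies the rearrangement in (11) for $t<p_0^{-2}$.

*Step 5. Cancelling the preceding digits.*

Let $M=2^\nu$ be the least power of two with $M\geqslant Cp_0^{2H+2}$. The signed sums of the $\nu+2$ numbers

$$\tfrac12,\ \tfrac12,\ 1,\ 2,\ \dots,\ \tfrac M2\tag{12}$$

are exactly the integers in $[-M,M]$.

Append one more block, incident with no edge. On this block $x(z)$ equals $z$, and the other coordinates of $x(z)$ are unchanged. The block has one interior index for each $j\in\{1,\dots,H-1\}$ and each item $d$ of the list (12), and $v$ equals $dt^j$ there. At its first index $v$ equals $c_\emptyset t^H$, and at its last index $v$ equals $0$.

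The total order is $p=p_0+2+(H-1)(\nu+2)$. It has the asserted size because $H$ is constant and $\nu=O(\log(N+1))$. Now fix

$$t=\frac1{100p^3M},\qquad\tau=\frac{t^H}4.$$

All entries of $Q$ and $v$ have absolute value at most $Mt=1/(100p^3)$, so we have a sign system. The integer $1/\tau$ is bounded by $p^{O(1)}$.

For admissible $z$ we obtain

$$g(z)=\sum_{j=1}^{H-1}(\gamma_j(z)+n_j)t^j+V(z)t^H+\rho,\qquad|\rho|\leqslant2Mt^{H+1}\leqslant\frac{t^H}{50}.\tag{13}$$

Here the integers $n_j\in[-M,M]$ are determined by the signs in the appended block, and they can be prescribed independently.

If $\varphi$ is satisfiable, take a satisfying assignment and $n_j=-\gamma_j(z)$. Then $|g(z)|=|\rho|\leqslant\tau$.

If $\varphi$ is unsatisfiable, then $V(z)\neq0$ for every $z$. The coefficients of $t,\dots,t^H$ in (13) are integers of absolute value at most $2M$. If the first nonzero one belongs to $t^j$, then

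$$|g(z)|\geqslant t^j\Big(1-\frac{2Mt}{1-t}-\frac1{50}\Big)>\frac34t^H=3\tau.\qquad\square$$

**Proof of Theorem 5.** For (a), apply Proposition 10 with $L=\lceil4/\varepsilon\rceil$ and then Proposition 9. The order is at most $(1+\varepsilon/2)N+O(\log(N+1))\leqslant(1+\varepsilon)N+c$. The assertion about the OLS-set follows from Lemma 2.

For (b) and (c), take $k,\ell$ from Lemma 4 with $\varepsilon^2$ in place of $\varepsilon$, take $c$ from (a), and put $y=e$. Composing the reduction with an algorithm of running time $O(2^{(1-\varepsilon)p})$ gives an algorithm for $(k,\ell)$-formulas of running time $O(2^{(1-\varepsilon^2)N})$. The reduction is deterministic and maps exactly the unsatisfiable formulas to bounded models. So this contradicts Lemma 4 in both cases. □

## 6. Consequences

### 6.1. Enclosures of bounded OLS-sets

One way around [2, Theorem 4] would be to assume boundedness and ask only for a rough enclosure. The next statement limits this approach.

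**Corollary 11.** *Assume SETH, and let $a,b\geqslant1$ be rational with $ab<2$. Consider models with diagonally censored $\boldsymbol X$, with $\boldsymbol y=[-e,e]$ and with a bounded OLS-set. Let $s=\max\{\|\beta\|_\infty:\beta\in OLS(\boldsymbol X,\boldsymbol y)\}$. No algorithm running in time $a^p$ times a polynomial in the input size returns, for every such model, a number $R$ with $s\leqslant R\leqslant b^ps$.*

**Proof.** For these models $s=\max_{X\in\boldsymbol X}\|X^{-1}\|_\infty$. Suppose that the algorithm exists. Given $\varphi$, take $X^c$ and $\delta$ from Theorem 5(a). If $X^c$ is singular, then $\varphi$ is satisfiable.

Otherwise let $\Gamma=\lceil b^p\rceil$. Run the algorithm on $[X^c-\lambda I,X^c+\lambda I]$, increasing $\lambda$ from $0$ to $\delta$ in steps of $1/(2\Gamma)$.

* If $R>\Gamma$ is returned, then $s>1$. By Theorem 5(a), $\varphi$ is satisfiable, and we stop.
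* If $R\leqslant\Gamma$, then all members have inverses of $\infty$-norm at most $\Gamma$. They stay nonsingular under perturbations of $\infty$-norm at most $1/(2\Gamma)$, so the next model is bounded too.

If we never stop, the model with $\lambda=\delta$ is bounded, and $\varphi$ is unsatisfiable. There are at most $2\delta\Gamma+1$ calls, so the total time is $(ab)^pp^{O(1)}$. For $\varepsilon$ with $(ab)^{1+\varepsilon}<2^{1-\varepsilon}$ this contradicts Lemma 4. □

### 6.2. Recognition of P-matrices

A square matrix is a *P-matrix* if all its principal minors are positive. For order $p$ this can be tested with $O(2^p)$ arithmetic operations [15].

**Corollary 12.** *Under SETH, for no $\varepsilon>0$ can rational P-matrices of order $p$ be recognized in time $2^{(1-\varepsilon)p}$ times a polynomial in the input size.*

**Proof.** We use the known connection between P-matrices and interval matrices [11,13]. Take $\boldsymbol X$ from Theorem 5(a). If $X^c-\delta I$ is singular, then $\varphi$ is satisfiable. Otherwise put

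$$B=(X^c-\delta I)^{-1}(X^c+\delta I).$$

The principal minor of $B$ on an index set $J$ equals $\det(X^c+\delta T_z)/\det(X^c-\delta I)$, where $z_i=1$ for $i\in J$ and $z_i=-1$ otherwise.

The determinant is affine in each diagonal entry. So it has no zero on $\boldsymbol X$ exactly when it has the same nonzero sign at all vertices $X^c+\delta T_z$. Thus $B$ is a P-matrix if and only if $\varphi$ is unsatisfiable.

Assume without loss of generality that $\varepsilon<1$, and use the same $\varepsilon$ in Theorem 5(a). The supposed algorithm then decides $(k,\ell)$-formulas in time $2^{(1-\varepsilon^2)N}N^{O(1)}$ for all $k,\ell$. This contradicts Lemma 4 for $\varepsilon^2/2$. □

## 7. Conclusion

Under SETH, the base of the exponential running time needed to test boundedness of the OLS-set is exactly 2. This is so whether we count parameters, observations or uncertain entries, and even if only the diagonal of a square design matrix is censored. Under NSETH, certificates of boundedness cannot be checked with a smaller base either.

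**Problem.** The exponent $c$ bounding the data in Theorem 5(b) depends on $\varepsilon$. Does the lower bound remain true for diagonally censored matrices with integer data bounded by one fixed polynomial in $p$?
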